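# On Playing Golf in the Hills

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player advances one of several independent Markov chains at a time, paying for each move, until some chain reaches its target. For finite chains with positive move costs and accessible targets, Dumitriu, Tetali and Winkler showed that a strategy is optimal if and only if it always moves a chain of minimal *grade*. We give a short, self-contained proof of both directions. It needs no preliminary analysis of a stopping problem, no interchange argument and no induction on states. We assign heights to the states and raise them as far as the costs allow; that the heights are the grades comes out at the end.

The proof extends to countable chains whose costs are bounded away from zero, provided some strategy has finite expected cost.

## 1 Introduction

Anyone with two half-finished attempts at the same job knows how hard it is to decide which to work on next. Only one has to succeed, work on either may make things worse, and the decision can be revised at every step. It would be convenient to score each attempt separately and always take up the one with the better score.

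Here is the example with which Dumitriu, Tetali and Winkler [5] introduce the problem. You have tokens at vertices 2 and 5 of the path $0,1,\dots,5$, and you must get one of them to vertex 3. For a dollar, the token of your choice steps to a uniformly random neighbor. Alone, the token at 2 would cost five dollars on average and the token at 5 only four. Which deserves your first dollar?

Imagine that the path runs through hills, with these heights:

| vertex | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| height | 9 | 6 | 2 | 0 | 2 | 4 |

They are chosen so that, from any vertex, the expected cost of walking to the target equals the expected height of the highest point on the way. From vertex 2, for instance, the highest point is 2, 6 or 9 with probabilities $\frac12,\frac16,\frac13$, for an average of 5. The right policy is to move the lower token, so you should start with the one at 2. Your expected cost is then the average of the lower of the two tokens' highest points, namely $\frac12\cdot2+\frac12\cdot4=3$.

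The main theorem of [5] says that such a score exists for any finite Markov chains with positive costs and accessible targets. The score is the *grade*, a form of Gittins index, defined by a stopping problem. The original proof, and the shortest relatives of it that we know, first solve that stopping problem and then convert its solution into a statement about highest points.

We skip both steps. The heights can be had directly from a maximality argument a few lines long (Lemma 4.1). A one-move calculation, already known for chains with finitely many stages [12], then characterizes the optimal strategies (Lemma 5.2). Since the stopping problem is itself a two-token game, this characterization also shows that the heights are the grades.

Sections 2 and 3 give the definitions, and Sections 4 and 5 contain the whole proof. No result of [5] or of Markov decision theory is assumed. Section 6 compares the argument with earlier ones, and Section 7 treats infinite chains.

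## 2 Markov Systems

We use the terminology of [5]. A *Markov system* $\mathcal S=\langle V,P,C,s,t\rangle$ is a Markov chain with state space $V$, transition matrix $P$, starting state $s$ and absorbing target $t$. Moving from a state $v\ne t$ costs $C_v>0$, and $C_t=0$. Until Section 7, $V$ is finite and $t$ is accessible from every state.

A *walk from* $u$ is a trajectory $u=X_0,X_1,\dots$ of the chain. We write $\Pr_u$ and $\mathrm E_u$ for its law and expectation. The walk reaches $t$ in finite expected time, so the *hitting cost*
$$h(u)=\mathrm E_u\sum_{k\ge0}C_{X_k}$$
is finite.

## 3 Games and Strategies

In the game $\mathcal S_1\circ\cdots\circ\mathcal S_n$, each system carries a token, initially at its starting state. At each turn the player picks a token and pays the cost of its current state, and that token takes one step in its own chain. Play ends when some token is on its target.

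A *strategy* may use the whole history, as well as private randomness. It is *optimal* if it minimizes the expected total cost. To say that a strategy "always" does something means that, with probability one, it does so at every turn.

We may generate $n$ independent walks in advance, and reveal one more step of a walk whenever its token is picked. The game lasts no longer than the sum of their hitting times. Hence every strategy has finite expected duration and cost.

For $g>0$, the *terminator* $\mathcal T_g$ is the two-state system which goes from start to target in one step, at cost $g$. Let $\mathcal S_u$ denote $\mathcal S$ started at $u\neq t$. The *grade* $\gamma_u$ is the unique $g$ for which each of the two possible first moves in $\mathcal S_u\circ\mathcal T_g$ begins some optimal strategy. That exactly one such $g$ exists will be part of what we prove. We put $\gamma_t=0$.

## 4 The Height

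A *landscape* on $\mathcal S$ is a function $f:V\to[0,\infty)$ with $f(t)=0$, and $f(v)$ is the *height* of $v$. For a walk from $u$, let
$$M=\max_{k\ge0}f(X_k),\qquad M'=\max_{k\ge1}f(X_k)$$
be its *peak* with and without the initial state. Thus $M=\max(f(u),M')$. The *drop* at $u$ is the expected amount by which one step lowers the peak still ahead:
$$D_f(u)=\mathrm E_u[M-M']=\mathrm E_u\big(f(u)-M'\big)^+ . \tag{1}$$
A landscape is *exact* if $D_f(u)=C_u$ for every $u$.

**Lemma 4.1.** *Every Markov system has an exact landscape.*

*Proof.* Call $f$ *affordable* if $D_f(u)\le C_u$ for every $u$. The zero landscape is affordable. Along a walk, the peak still ahead falls from $M$ to $0$, and by the Markov property its expected fall on leaving $X_k$ is $\mathrm E_uD_f(X_k)$. So every affordable $f$ satisfies
$$f(u)\le \mathrm E_uM=\mathrm E_u\sum_{k\ge0}D_f(X_k)\le h(u). \tag{2}$$
Changing each height by at most $\delta$ changes each drop by at most $2\delta$. The affordable landscapes therefore form a closed and bounded set. Choose one which maximizes $\sum_vf(v)$.

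Suppose that $\varepsilon=C_u-D_f(u)>0$ for some $u$, necessarily not $t$. Raise $f(u)$ by $\varepsilon$. This does not decrease $M'$ on any walk. By (1), the drop at $u$ grows by at most $\varepsilon$, and no other drop grows at all. The new landscape is affordable, contrary to our choice. $\square$

Since costs are positive, (1) shows that an exact landscape satisfies
$$\Pr\nolimits_u\big[M'<f(u)\big]>0\qquad\text{for all }u\ne t. \tag{3}$$
In particular $f(u)>0$ for $u\neq t$.

## 5 An Optimal Strategy for the Multitoken Game

We can now prove the main theorem of [5], which is also Theorem 5.1 there.

**Theorem 5.1.** *Let $\mathcal S_1,\dots,\mathcal S_n$ be finite Markov systems with positive move costs, each with its target accessible from every state. Then all grades are well defined, and a strategy for $\mathcal S_1\circ\cdots\circ\mathcal S_n$ is optimal if and only if it always moves a token of minimal current grade.*

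We first prove it with heights in place of grades.

**Lemma 5.2.** *Fix an exact landscape $f_j$ on each $\mathcal S_j$. A strategy is optimal if and only if it always moves a token of minimal current height.*

*Proof.* Given a position $x=(x_1,\dots,x_n)$, start independent walks from the states $x_j$. Let $M_j$ and $M_j'$ be their peaks with and without the initial state, and put
$$\Phi(x)=\mathrm E\min_jM_j .$$
The function $\Phi$ is bounded, and it is zero when some token is on its target.

Suppose the game is not over and we move token $i$. Write $a=f_i(x_i)$ and $Y=\min_{j\ne i}M_j$, with $Y=\infty$ if $n=1$. Then $\Phi(x)=\mathrm E\min(M_i,Y)$. By independence and the Markov property, the expected value of $\Phi$ after the move is $\mathrm E\min(M_i',Y)$. Now
$$(a-M_i')^+=\big[\min(M_i,Y)-\min(M_i',Y)\big]+\big(a-\max(M_i',Y)\big)^+ . \tag{4}$$
Indeed, if $M_i'\ge a$, all three terms vanish. Otherwise $M_i=a$, and the terms on the right are the lengths of the parts of $[M_i',a]$ below and above $Y$. Taking expectations and using exactness, we get
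$$\text{cost of the move}=\text{expected decrease in }\Phi+w_i(x), \tag{5}$$
where $w_i(x)=\mathrm E\big(a-\max(M_i',Y)\big)^+\ge0$ is the *waste* of the move.

The waste is zero exactly when token $i$ has minimal height:

- If it has minimal height, then $Y\ge a$, so $w_i(x)=0$.
- If $f_j(x_j)<a$ for some $j$, then by (3) and independence there is positive probability that both $M_i'<a$ and $M_j'<f_j(x_j)$. On that event $Y\le M_j=f_j(x_j)<a$, so $w_i(x)>0$.

Take any strategy, and apply (5) at each turn, conditionally on the history and the player's choice. Add over the first $N$ turns, or over all turns if the game ends sooner. The decreases in $\Phi$ telescope. As $N\to\infty$, the expected value of $\Phi$ at the last position tends to zero, because $\Phi$ is bounded and the game ends almost surely. By monotone convergence,
$$\mathrm E[\text{total cost}]=\Phi(s_1,\dots,s_n)+\mathrm E[\text{total waste}]. \tag{6}$$
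The first term does not depend on the strategy. The second is nonnegative, and it vanishes precisely for the strategies which always move a token of minimal height. Such strategies exist, so they are exactly the optimal ones. $\square$

*Proof of Theorem 5.1.* Let $f$ be an exact landscape on a system $\mathcal S$, and let $u\ne t$. Giving height $g$ to the starting state of $\mathcal T_g$ defines an exact landscape on the terminator, since there $M'=0$. Apply Lemma 5.2 to $\mathcal S_u\circ\mathcal T_g$. Some optimal strategy begins in $\mathcal S$ if and only if $f(u)\le g$, and some optimal strategy begins in $\mathcal T_g$ if and only if $g\le f(u)$. Both hold just when $g=f(u)$.

So the grade is well defined and equals the height. By Lemma 4.1 every system has an exact landscape, and Lemma 5.2 is now the theorem. $\square$

**Remark 5.3.** It follows that the exact landscape is unique. By (6), the optimal expected cost is $\mathrm E\min_jM_j$, where $M_j$ is the largest grade on the $j$th token's walk. For one token this is the identity $h(u)=\mathrm E_uM$ illustrated in the introduction.

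## 6 The Height and the Gittins Index

Theorem 5.1 is an undiscounted form of the index theorem of Gittins and Jones [8]. That theorem has many proofs, among them those of Whittle [15], Weber [13], Tsitsiklis [11], and Bertsimas and Niño-Mora [3]. Several of our ingredients come from this literature.

The peak $M$ is the final value of Weber's prevailing charge, which is the "teasing" reward of [5]. The function $\Phi$ is the undiscounted analogue of Whittle's value function, and checking it one move at a time is his plan. Scully and Terenin [10, Appendix A] carry out that plan for undiscounted chains. Theirs is the closest proof we know that covers the chains considered here.

The equation $D_f=C$ is Weitzman's reservation-price equation [14], applied to the capped values of Kleinberg, Waggoner and Weyl [9]. For processes with finitely many stages, Bowers and Waggoner [4] solve it by backward recursion and take the solution as the definition of the index. In a finite-stage setting, Vu, Choi, Ravindran and Fu [12] obtain the counterparts of (4) and (6), including the criterion for zero waste. We therefore claim no novelty for the calculation in Lemma 5.2. Backward recursion, however, has nowhere to start when states can be revisited, as they can in a random walk on a graph.

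The statement of Lemma 4.1 also has precedents. It is a discrete counterpart of Föllmer and Knispel's theorem that potentials are expected suprema [7]. That theorem is related to the representations of Bank and El Karoui [1] and El Karoui and Föllmer [6], which are constructed from families of stopping problems. The link with Gittins indices is surveyed in [2]. Taking a maximal subsolution is, of course, Perron's method.

What we believe to be new is the use of that method to produce the index, so that the stopping problem is solved as a consequence of the theorem. This shortens each of the usual routes.

- The proofs in [13] and [5] first establish the threshold structure of the stopping problem. They then cut each walk at its record grades into a sequence of fair games, and compare interleavings of the resulting charges. The converse in [5] takes a further argument.
- The proofs in [15] and [10] also begin with the stopping problem, and reach the formula for the value by studying its derivative with respect to the price of stopping.
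- The proof in [11] avoids stopping problems, but it passes to semi-Markov processes, makes an interchange argument, and deletes states inductively. The resulting priority order must still be identified with the order of the grades.

Here the only property of the index that has to be prepared is $D_f=C$, and it holds because raising one state cannot increase the drop at another. Sufficiency, necessity and the existence of the grade then all follow from (6).

## 7 Infinite Systems

The last section of [5] considers grades in infinite, locally finite chains. Our proof needs neither local finiteness nor accessibility. Call a state *lost* if the target is not accessible from it, and give lost states grade $\infty$.

**Theorem 7.1.** *Let the systems have finite or countable state spaces, with move costs bounded below by a positive constant. Then every state which is not lost has a well-defined finite grade. If some strategy for $\mathcal S_1\circ\cdots\circ\mathcal S_n$ has finite expected cost, then a strategy is optimal if and only if it always moves a token of minimal current grade.*

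*Proof.* Landscapes now take the value $\infty$ at lost states and finite values elsewhere, and peaks are suprema. At states which are not lost, define $D_f$ by the last expression in (1), with $(a-\infty)^+=0$. Affordability and exactness refer to these states only. The landscape which vanishes at all of them is affordable.

We first construct an exact landscape. Fix a path $u=v_0,\dots,v_m=t$ of probability $p>0$, and let $e$ be affordable. A walk from $v_k$ follows the rest of this path with probability at least $p$, so
$$p\,\Big(e(v_k)-\max_{l>k}e(v_l)\Big)^+\le C_{v_k}\qquad(0\le k<m).$$
The left sides sum to $p\max_le(v_l)$, whence $p\,e(u)\le\sum_kC_{v_k}$. Thus the pointwise supremum $f$ of all affordable landscapes is a landscape. With $M'$ computed from $f$, every affordable $e$ satisfies
$$\mathrm E_u\big(e(u)-M'\big)^+\le D_e(u)\le C_u .$$
Letting $e(u)$ approach $f(u)$ shows that $f$ is affordable. No height can be raised without losing affordability, so $f$ is exact, as in Lemma 4.1. Also, (3) holds at every non-target state which is not lost.

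Next suppose that some strategy has finite expected cost, and generate the walks in advance. Let $Z_k$ be the least of the peaks of their remaining parts, current states included, after $k$ turns. This sequence is nonincreasing, and $Z_0$ does not depend on the strategy. Since costs are bounded below, a strategy of finite expected cost ends almost surely. Hence almost surely some walk reaches its target, and $Z_0<\infty$.

Given the history and the player's choice, the remaining parts are independent walks from the current states. If the chosen token is not lost, (4) still holds. The cost of the move is then the conditional expectation of $Z_k-Z_{k+1}$ plus a nonnegative waste, which as before is zero exactly when the token has minimal height. If the chosen token is lost, then $Z_{k+1}=Z_k$, and we count the whole cost as waste. Such a token does not have minimal height, since $Z_k<\infty$. Summing nonnegative terms gives
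$$\mathrm E[\text{total cost}]=\mathrm E[Z_0-Z_\infty]+\mathrm E[\text{total waste}],$$
where $Z_\infty\geq0$ is the final or limiting value of $Z_k$.

A strategy of finite expected cost has $Z_\infty=0$ almost surely, so its expected cost is $\mathrm EZ_0$ plus its expected waste. In particular $\mathrm EZ_0<\infty$. A strategy which always moves a token of minimal height has no waste, so its expected cost is at most $\mathrm EZ_0$. Such strategies are therefore optimal, and all others cost strictly more.

Finally, $\mathcal S_u\circ\mathcal T_g$ always has a strategy of finite cost, namely to move the terminator. So the argument for Theorem 5.1 identifies heights with grades at all states which are not lost. At lost states both are $\infty$. $\square$
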